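# Linear or Nonlinear Without Additivity? Minimax Structure Discovery for Convex Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a partially linear model requires a decision on which covariates are linear, which are nonlinear, and which are irrelevant. Most procedures for this task assume that the nonlinear part is additive. We show that when the regression function is convex or concave, the decision needs no additivity, sparsity, or further smoothness. The key is a dimension-free inequality: under log-concave designs, and under product designs with marginal densities bounded above and below, the slope of a convex function in one covariate cannot vary with the others unless the function is also curved in that covariate. A simple screening rule then recovers the structure of $d$ covariates from $n$ observations with bounded response variance, provided that nonlinear effects exceed a multiple of $(\log d/n)^{1/4}$ and linear effects exceed a multiple of $(\log d/n)^{1/2}$ in $L_1$. The design may be an unknown product design of the above kind, a known density within a constant factor of a log-concave one, or an unknown Gaussian law with $d$ at most a small multiple of $n$. Both thresholds are minimax optimal under the uniform design when $(\log n)^3\le d\le\exp\{n/(\log n)^6\}$. In that range the regression function itself cannot be estimated uniformly consistently.

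KEY WORDS: Convex regression; Log-concavity; Model selection; Screening; Semiparametric regression.

## 1. INTRODUCTION

A partially linear model summarizes some covariates by slopes and leaves the effect of the others unspecified. It takes the form

$$y=b+\mathbf x^{\mathrm T}\boldsymbol\beta+f(\mathbf t)+\epsilon, \tag{1.1}$$

where $f$ is an unknown function of $q$ variables. The slopes are meaningful only if the covariates have been divided correctly between $\mathbf x$ and $\mathbf t$.

Zhang, Cheng, and Liu (2011) asked how to learn this division from data, and identified the curse of dimensionality as a main obstacle. They took $f$ to be additive and proved that their LAND estimator is selection consistent in fixed dimension under a tensor product design. Huang, Wei, and Ma (2012) and Lian, Liang, and Ruppert (2015) developed the additive theory further, the latter in high dimensions. He and Wang (2020) proposed a kernel method based on derivatives. Without additivity, smoothness alone offers little: even variable selection then needs a sample size exponential in the number of relevant covariates (Comminges and Dalalyan 2012).

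Convexity or concavity is a natural alternative, being a standard assumption for cost, production, and utility functions. The closest earlier work is that of Xu, Chen, and Lafferty (2016). They proved that, under a condition on the design, the additive projection of a convex function retains every relevant variable. That population result is qualitative. Their sample guarantees impose signal conditions on the projection, and the required sample size grows polynomially in the number of relevant variables. De, Nadimpalli, and Servedio (2022) studied a related measure of influence for symmetric convex sets in Gaussian space.

In this article we treat the structure problem for (1.1) with a general convex $f$ and no restriction on $q$. The difficulty is a covariate whose slope changes with the other covariates in an unlearnable way. We prove that convexity forces such a covariate to show curvature, by an amount that does not depend on the dimension. Average curvature is a linear functional and is easy to estimate. This gives selection thresholds that involve the dimension only through $\log d$, and we match them with lower bounds under the uniform design. To our knowledge, neither the inequality nor the thresholds have appeared before.

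For independent covariates, the rule uses only the $d$ scatterplots of the response against one covariate. Zhang, Cheng, and Liu noted that such screening is common but had no supporting theory. Under convexity, it recovers the full nonadditive structure at the optimal rate.

Section 2 describes the procedure and Section 3 states the results. Section 4 covers refitting and computation, and Section 5 discusses limitations. Proofs are in the Appendixes.

## 2. METHODOLOGY

### 2.1 Model Setup

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in\mathbb R^d$, $d\ge2$, and

$$Y=g(\mathbf X)+\epsilon,\qquad E(\epsilon\mid\mathbf X)=0 .$$

Write $\mathbf X_{-j}$ for the covariates other than $X_j$. The role of $X_j$ is measured by three distances:

$$\begin{aligned}
\Delta_j^O&=\inf_{f}E|g(\mathbf X)-f(\mathbf X_{-j})|,\\
\Delta_j^L&=\inf_{\beta,f}E|g(\mathbf X)-\beta X_j-f(\mathbf X_{-j})|,\\
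\Delta_j^V&=\inf_{f,f_1}E|g(\mathbf X)-f_1(\mathbf X_{-j})X_j-f(\mathbf X_{-j})|.
\end{aligned}$$

Here $\beta$ is a real number and $f,f_1$ are measurable functions. These are the distances to the models in which $X_j$ is absent, has a constant slope, or has a varying slope. Clearly $\Delta_j^V\le\Delta_j^L\le\Delta_j^O$. The nonlinear, linear, and null index sets are

$$I_N=\{j:\Delta_j^L>0\},\qquad I_L=\{j:\Delta_j^L=0<\Delta_j^O\},\qquad I_O=\{j:\Delta_j^O=0\}.$$

We consider three kinds of design, with a constant $\kappa\ge1$.

**(D1)** The covariates are independent. Their densities on $[0,1]$ are unknown and lie between $1/\kappa$ and $\kappa$.

**(D2)** The density $p$ of $\mathbf X$ is known, and $p_0/\kappa\le p\le\kappa p_0$ for a known log-concave density $p_0$.

**(D3)** $\mathbf X$ is Gaussian with unknown mean and unknown nonsingular covariance matrix. In this case set $\kappa=1$.

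Condition (D2) is a model-X assumption in the sense of Candès et al. (2018). It covers every known density on the cube between $1/\kappa$ and $\kappa$, and the uniform law on any convex body. Condition (D3) places no bound on the condition number. In all three cases the support is convex. Hence a convex $g$ has the form (1.1), with $\mathbf x$ indexed by $I_L$ and $\mathbf t$ by $I_N$.

### 2.2 New Selection Method: Curvature Screening

Set aside the first $\lfloor n/2\rfloor$ observations, which are used only under (D3). From the rest, form $\lfloor n/6\rfloor$ disjoint triples. Each triple gives a curvature score $\xi_j$ and a slope score $\eta_j$ for every $j$.

Under (D1), order the triple by its $j$th covariate, $x_{(1)}<x_{(2)}<x_{(3)}$, and let $y_{(1)},y_{(2)},y_{(3)}$ be the matching responses. Put

$$\xi_j=\frac{(x_{(3)}-x_{(2)})y_{(1)}+(x_{(2)}-x_{(1)})y_{(3)}}{x_{(3)}-x_{(1)}}-y_{(2)},\qquad \eta_j=y_{(3)}-y_{(1)}.$$

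Under (D2), consider the conditional law of $X_j$ given $\mathbf X_{-j}=\mathbf x_{-j}$ under $p_0$. Let $J_1,J_2,J_3$ be its tercile intervals and $\mu_1,\mu_2,\mu_3$ its means on them. Define

$$\psi_j=\frac{\mu_3-\mu_2}{\mu_3-\mu_1}1_{J_1}-1_{J_2}+\frac{\mu_2-\mu_1}{\mu_3-\mu_1}1_{J_3},\qquad \chi_j=1_{J_3}-1_{J_1}, \tag{2.1}$$

with the indicators evaluated at $x_j$. If $(\mathbf x,y)$ and $(\mathbf x',y')$ are the first two members of the triple, put

$$(\xi_j,\eta_j)=(y-y')\,\frac{p_0(\mathbf x)}{p(\mathbf x)}\,\bigl(\psi_j(\mathbf x),\chi_j(\mathbf x)\bigr).$$

Under (D3), regress $X_j$ on $(1,\mathbf X_{-j})$ by least squares in the reserved half. Let $\hat z_j(\mathbf x)$ be the residual at $\mathbf x$ divided by the residual standard error. Put

$$(\xi_j,\eta_j)=(y-y')\bigl(-e^{-\hat z_j(\mathbf x)^2/2},\ \sin\hat z_j(\mathbf x)\bigr).$$

Such contrasts are classical; compare Abrevaya and Jiang (2005), the three-group summaries of Tukey (1977), and the principal Hessian directions of Li (1992). Our contribution is to show what they imply about $\Delta_j^L$.

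Fix $\alpha\in(0,1)$ and write $\ell=\log(4d/\alpha)$ and $\rho=\ell/n$. Let $B$ be an upper bound on the standard deviation of $Y$.

*Algorithm.*

Step 1: Divide the triples into $\lceil8\ell\rceil$ equal blocks, discarding any remainder.

Step 2: Let $\hat\theta_j$ and $\hat\vartheta_j$ be the medians of the block means of $\xi_j$ and $\eta_j$.

Step 3: With $\tau=C_1B\rho^{1/2}$, set

$$\hat I_N=\{j:|\hat\theta_j|>\tau\},\qquad \hat I_L=\{j\notin\hat I_N:|\hat\vartheta_j|>\tau\},$$

and let $\hat I_O$ contain the remaining indices.

## 3. THEORETICAL PROPERTIES

We use two conditions.

**(C1)** $\operatorname{var}(Y)\le B^2$.

**(C2)** $g$ is convex, or concave, on the interior of the support of $\mathbf X$.

The errors may be heteroscedastic and heavy-tailed. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

### 3.1 A Dimension-Free Inequality

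**Theorem 1.** Suppose that the design satisfies (D1), (D2), or (D3), and that $g(\mathbf X)$ has finite variance. Under (C2), for every $d$ and $j$,

$$\Delta_j^L\le C\bigl[\operatorname{sd}\{g(\mathbf X)\}\,\Delta_j^V\bigr]^{1/2}. \tag{3.1}$$

*Remark 1.* Thus a convex function that is nearly affine in $x_j$ for typical values of the other covariates has nearly the same slope for those values. The exponent cannot be improved. For $g=(x_1+\delta x_2)^2$ under the uniform design, $\Delta_2^L$ has order $\delta$ and $\Delta_2^V$ has order $\delta^2$.

### 3.2 Selection Consistency

**Theorem 2.** There are constants $c,C_1,C$, depending only on $\kappa$, with the following property. Assume (C1), (C2), one of (D1)–(D3), and $\rho\le c$. Under (D3), assume also $d\le cn$. Then, with probability at least $1-\alpha$, all of the following hold.

(a) $\hat I_N\subset I_N$ and $I_O\subset\hat I_O$.

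(b) $\Delta_j^L\le CB\rho^{1/4}$ for every $j\notin\hat I_N$, and $\Delta_j^O\le CB\rho^{1/4}$ for every $j\in\hat I_O$.

(c) $\Delta_j^O\le CB\rho^{1/2}$ for every $j\in I_L\cap\hat I_O$.

In particular, $(\hat I_N,\hat I_L,\hat I_O)=(I_N,I_L,I_O)$ with probability at least $1-\alpha$ whenever

$$\min_{j\in I_N}\Delta_j^L>CB\rho^{1/4},\qquad \min_{j\in I_L}\Delta_j^O>CB\rho^{1/2}. \tag{3.2}$$

*Remark 2.* Part (a) does not use convexity. Part (b) needs no signal condition. It gives a simultaneous upper confidence bound on the departure from linearity of each covariate that the rule declares linear.

*Remark 3.* The $L_1$ distance cannot be replaced by the $L_2$ distance under (C1). Under the uniform design, rescale $(x_1-1+\delta)_+$ to have a fixed variance. It stays far from linear in $L_2$, but it vanishes on the whole sample with probability tending to one if $n\delta\to0$.

### 3.3 Minimax Lower Bounds

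**Theorem 3.** Let $\mathbf X$ be uniform on $[0,1]^d$, and let $\epsilon\sim\mathrm N(0,1/2)$ be independent of $\mathbf X$. There are absolute constants $c,n_0$ such that the following holds when $n\ge n_0$ and

$$(\log n)^3\le d\le\exp\{n/(\log n)^6\}.$$

For every selection procedure, each of the two classes below contains a convex $g$ with $\operatorname{var}(Y)\le1$ whose structure is misidentified with probability at least $1/2$:

(a) $I_L$ is empty and $\min_{j\in I_N}\Delta_j^L\ge c(\log d/n)^{1/4}$;

(b) $I_N$ is empty and $\min_{j\in I_L}\Delta_j^O\ge c(\log d/n)^{1/2}$.

The uniform design satisfies (D1) and (D2). So, for fixed $\alpha<1/2$ and $d$ in this range, both thresholds in (3.2) are optimal over those two design classes. The last theorem shows that discovering the structure is easier than estimating $g$, and that neither convexity nor the restrictions on the design can simply be dropped.

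**Theorem 4.** Let $n\to\infty$ and $d\ge(\log n)^3$, and assume (C1) with $B=1$. There is an absolute constant $c>0$ such that the following hold.

(a) Under the design and errors of Theorem 3, the minimax $L_1$ risk for estimating a convex $g$ is at least $c$ for large $n$.

(b) Under the same design and errors but without (C2), every test of $\Delta_d^O=0$ against $\Delta_d^L\ge c$ has maximal error probabilities whose sum is at least $1-o(1)$.

(c) The conclusion of (b) holds for convex $g$ if the design density is an unknown function on $[0,1]^d$ between $1/3$ and $3$, and the error law may depend on $\mathbf X$.

Part (c) is related to the hardness of conditional independence testing (Shah and Peters 2020).

## 4. TWO-STEP ESTIMATION AND COMPUTATION

Under the assumptions of Theorem 2 and (3.2), any estimator refitted on the selected structure equals its oracle version with probability at least $1-\alpha$. If these conditions hold with $\alpha\to0$, the refitted estimator inherits every limiting distribution and every rate in probability of the oracle.

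Selection requires no nonparametric fit. It takes $O(nd)$ operations under (D1), $O(nd)$ evaluations of the contrasts and weights under (D2), and $O(nd^2)$ operations under (D3).

## 5. DISCUSSION

Convexity replaces additivity in our analysis, so the results do not cover general additive models with nonconvex components. The lower bounds are proved for the uniform design and $d\ge(\log n)^3$. Faster rates may be possible in lower dimensions, and we have not proved a lower bound under (D3).

The bounds in Theorem 2(b) concern one covariate at a time, and many undetectable nonlinear effects can add up to a large one. The constants are conservative, and practical calibration of $\tau$ remains to be studied.

## APPENDIXES

*Some Notation.* Call a function *regular* if it is convex on the whole space and twice continuously differentiable, with bounded first and second derivatives. Let $\Lambda(z)=1/(1+e^{-z})$. It is increasing and log-concave, and its derivative is even and satisfies

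$$\Lambda'\le\Lambda,\qquad \tfrac14-\tfrac{z^2}{16}\le\Lambda'(z)\le\tfrac14 .$$

We use the theorem of Prékopa (1973): integrating a log-concave function over some of its variables gives a log-concave function of the others.

### Appendix 1. Important Lemmas

The link between Prékopa's theorem and variance inequalities is due to Brascamp and Lieb (1976). It bounds the variance of a slope by its average curvature under a measure tilted by the exponential of the convex function. Lemma A.1 gives a bound in terms of the *untilted* average curvature, which is the quantity the data estimate. Concavity properties of the distribution function of a convex function were used for another purpose by Paouris and Valettas (2018).

**Lemma A.1.** Let $\mathbf T$ have a log-concave density and let $G(s,\mathbf t)$ be regular. Put $\gamma=G(0,\mathbf T)$, $u=\partial_sG(0,\mathbf T)$, and $h=\partial_s^2G(0,\mathbf T)$. There is a real $\beta$ such that

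$$E\frac{(u-\beta)^2}{5+\gamma^2}\le\frac{4\,Eh}{E\Lambda'(\gamma)}. \tag{A.1}$$

Consequently,

$$\inf_\beta E|u-\beta|\le12\{\operatorname{sd}(\gamma)\,Eh\}^{1/2}. \tag{A.2}$$

*Proof.* The function $\Lambda\{y-G(s,\mathbf t)\}$ is log-concave in $(s,y,\mathbf t)$. Hence $F(s,y)=E\Lambda\{y-G(s,\mathbf T)\}$ is log-concave. It is also positive and twice continuously differentiable.

From now on $s=0$, and $\Lambda$ and its derivatives are evaluated at $y-\gamma$. Define the following functions of $y$:

$$f=E\Lambda',\qquad r=\frac fF,\qquad \bar u=\frac{E(\Lambda'u)}{f},\qquad v=E\{\Lambda'(u-\bar u)^2\},\qquad k=E(\Lambda'h)-v'.$$

Since $E\{\Lambda'(u-\bar u)\}=0$, differentiation gives

$$f\bar u'=E\{\Lambda''(u-\bar u)\},\qquad v'=E\{\Lambda''(u-\bar u)^2\}.$$

Fix $y$, and let $D$ be the derivative in the fixed direction $(1,\bar u(y))$ of the $(s,y)$ plane. At $(0,y)$ we have $DF=0$, $D^2F=-k$, and $\partial_yDF=-f\bar u'$. The Hessian of $-\log F$ in the directions $(D,\partial_y)$ is therefore

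$$\begin{pmatrix}k/F& r\bar u'\\ r\bar u'&-r'\end{pmatrix}.$$

This matrix is positive semidefinite, so

$$k\ge0,\qquad (1/r)'\ge0,\qquad (\bar u')^2\le k\,(1/r)'/F. \tag{A.3}$$

Because $u$ is bounded, $v(-\infty)=0$. Integrating the definition of $k$ gives

$$v(y)+\int_{-\infty}^yk=E(\Lambda h)\le Eh .$$

Thus $v\le Eh$ and $\int k\le Eh$.

Take $\beta=\bar u(0)$. By (A.3), the Cauchy–Schwarz inequality, and monotonicity of $F$,

$$\{\bar u(y)-\beta\}^2\le\frac{Eh}{r(y)F(0)}\quad(y\ge0),\qquad \{\bar u(y)-\beta\}^2\le\frac{Eh}{r(0)F(y)}\quad(y<0).$$

Since $f\le r$ and $f\le F$, both cases give $f(y)\{\bar u(y)-\beta\}^2\le Eh/f(0)$. Using $f(0)\le1/4$, we obtain for every $y$

$$E\{\Lambda'(y-\gamma)(u-\beta)^2\}=v+f(\bar u-\beta)^2\le\frac{5\,Eh}{4f(0)}.$$

Integrate this against $dy/(1+y^2)$. The logistic law has variance $\pi^2/3<4$, so Jensen's inequality gives

$$\int\frac{\Lambda'(y-\gamma)}{1+y^2}\,dy\ge\frac1{5+\gamma^2}.$$

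As $5\pi/4<4$, this proves (A.1).

For (A.2), take any $b>\operatorname{sd}(\gamma)$ and apply (A.1) to $(G-E\gamma)/b$. The denominator on its right side is then at least $3/16$. The Cauchy–Schwarz inequality yields $\inf_\beta(E|u-\beta|)^2\le128\,b\,Eh$. Let $b$ decrease to $\operatorname{sd}(\gamma)$. ∎

Next let $X$ have a log-concave density $p$ on the line, with distribution function $F$ and median $x_0$. Define $\psi,\chi$ by (2.1). Then $|\psi|\le1$, and $\psi(X)$ is orthogonal to $1$ and $X$. Put

$$W(s)=\begin{cases}E(s-X)_+,&s\le x_0,\\ E(X-s)_+,&s>x_0,\end{cases}\qquad K(s)=E\{(X-s)_+\psi(X)\}=E\{(s-X)_+\psi(X)\},$$

$$w_i(s)=\int_0^\infty a^{i-1}\min\{p(s-a),p(s+a)\}\,da,\qquad i=1,2.$$

**Lemma A.2.** We have

$$\min(F,1-F)\le6w_1,\qquad w_1^2\le2pw_2,\qquad w_2\le W\le162K,$$

and $E\{X\chi(X)\}\ge\frac23E|X-x_0|$.

*Proof.* The claims are invariant under rescaling, so assume $\sup p=1$. The function $I=p\circ F^{-1}$ is concave on $(0,1)$, because $I'(F)=(\log p)'$ is nonincreasing.

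Suppose $z=F(s)\in(0,1/2]$. Concavity and nonnegativity give $I(z)/2\le I\le3I(z)/2$ on $[z/2,3z/2]$. So $p\ge p(s)/2$ on an interval of length at least $z/\{3p(s)\}$ on each side of $s$. Hence $w_1(s)\ge z/6$. The case $z>1/2$ is symmetric.

The minimum defining $w_i(s)$ is at most $p(s)$. Among functions of $a$ with this bound and integral $w_1(s)$, the first moment is smallest when the mass is packed next to zero. This gives $w_1^2\le2pw_2$. Bounding the minimum by either of its terms gives $w_2\le W$.

Concavity also gives $I(z)\ge\min(z,1-z)$. Therefore

$$E|X-x_0|=\int\min(F,1-F)\le1 .$$

It follows that $W\le1$ and $\mu_3-\mu_1\le3$. Since $p\le1$, consecutive tercile means differ by at least $1/3$. Both positive values of $\psi$ are thus at least $1/9$, and $K\ge W/9$ outside the interior of $J_2$. At the endpoints of $J_2$ we have $W\ge1/18$. As $K$ is concave on $J_2$, we get $K\ge1/162\ge W/162$ there.

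Finally, $E\{X\chi(X)\}$ is the contribution of the outer terciles to $E|X-x_0|$. This is at least two thirds of the total, since $|F^{-1}-x_0|$ increases away from $1/2$. ∎

For regular $G$ on the line, Taylor's formula gives

$$E|G(X)-G(x_0)-G'(x_0)(X-x_0)|=\int G''W,\qquad E\{G(X)\psi(X)\}=\int G''K. \tag{A.4}$$

### Appendix 2. Proof of Theorem 1

Changing sign if necessary, take $g$ convex. Every Gaussian law is log-concave, so it suffices to treat (D1) and (D2). In these cases $\theta_j=E\xi_j$ is a linear functional of $g$ with $|\theta_j|\le CE|g|$. It vanishes on integrable functions of the form $f_1(\mathbf x_{-j})x_j+f(\mathbf x_{-j})$. This proves the upper bound in

$$c\Delta_j^V\le\theta_j\le C\Delta_j^V. \tag{A.5}$$

We prove the lower bound together with (3.1).

We may assume that $g$ is regular. Indeed, $g$ is an increasing limit of maxima of finitely many affine functions, and dominated convergence gives convergence in $L_2$. Mollifying such a maximum approximates it uniformly by regular functions. Every quantity in (3.1) and (A.5) is continuous in $L_2$.

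Write $\mathbf T=\mathbf X_{-j}$ and $b=\operatorname{sd}\{g(\mathbf X)\}$. We may assume $b>0$.

**Case I: (D2).** Replacing $p$ by $p_0$ changes the distances and $b$ by factors of at most $\kappa$, and leaves $\theta_j=\int g\psi_jp_0$ unchanged. So assume $p=p_0$, and center $g$. With $\mathbf e_j$ the $j$th unit vector, define

$$p_a(\mathbf x)=\min\{p(\mathbf x-a\mathbf e_j),p(\mathbf x+a\mathbf e_j)\},\qquad w_i(\mathbf x)=\int_0^\infty a^{i-1}p_a(\mathbf x)\,da.$$

These $w_i$ are the functions of Lemma A.2 for the law of $X_j$ given $\mathbf T$, multiplied by the density of $\mathbf T$. Applying that lemma and (A.4) conditionally gives

$$\Delta_j^V\le162\,\theta_j,\qquad \int w_2\,\partial_j^2g\le162\,\theta_j. \tag{A.6}$$

In particular, (A.5) holds.

The function $p_a(\mathbf x)$ is jointly log-concave in $(a,\mathbf x)$. By Prékopa's theorem, $w_2$ and $M(a)=\int p_a$ are log-concave. Also, $M$ decreases continuously from $1$ to $0$. Choose $a_0$ with $M(a_0)=1/2$. Then $M(a)\le2^{-a/a_0}$ for $a\ge a_0$, so

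$$\int w_2=\int_0^\infty aM(a)\,da\le3a_0^2.$$

Since $p_a\le p$ and $P(|g|>2b)\le1/4$,

$$\int_{|g|\le2b}w_2\ge\int_0^{a_0}a\{M(a)-1/4\}\,da\ge a_0^2/8.$$

Under the density proportional to $w_2$, the mean of $\Lambda'(g/b)$ is therefore at least $\Lambda'(2)/24$.

Apply (A.1) with this density and $G(s,\mathbf x)=g(\mathbf x+s\mathbf e_j)/b$. Together with (A.6), it gives a $\beta$ such that

$$\int\frac{(\partial_jg-\beta)^2}{5b^2+g^2}\,w_2\le C\theta_j/b.$$

Now compare $g-\beta x_j$ with its value at the conditional median of $X_j$. Lemma A.2 and the Cauchy–Schwarz inequality yield

$$\Delta_j^L\le6\int w_1|\partial_jg-\beta|\le6\,(C\theta_j/b)^{1/2}\Bigl\{2\int(5b^2+g^2)p\Bigr\}^{1/2}\le C(b\theta_j)^{1/2}.$$

With (A.5), this proves (3.1).

**Case II: (D1).** Write $g(s,\mathbf t)$ for the value of $g$ at $x_j=s$. Put

$$\bar g(s)=Eg(s,\mathbf T),\qquad \bar s=\min(s,1-s),\qquad \Gamma=\int_0^1\bar s^2\,\bar g''(s)\,ds.$$

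By independence, $\theta_j$ is the mean chord gap of $\bar g$ at three design points.

The chord gap of the hinge $(x-s)_+$ is always nonnegative. For $s\le1/2$ it is at least $s/8$ on the event

$$x_{(1)}\le s/2,\qquad x_{(2)}\in[1/2,5/8],\qquad x_{(3)}\ge7/8,$$

which has probability at least $cs$. The case $s>1/2$ is symmetric. Writing $\bar g$ as an affine function plus a mixture of hinges gives $\theta_j\ge c\Gamma$. Taylor expansion in $x_j$ at $1/2$ gives $\Delta_j^V\le\kappa\Gamma/2$. Hence (A.5) holds, and $\Gamma\le C\Delta_j^V\le Cb$.

The law of $\mathbf T$ need not be log-concave, so we express it as a mixture of log-concave laws. Each marginal is a mixture in which the uniform law has weight $1/\kappa$. Let $Z_l=*$ when $T_l$ is drawn from the uniform component, and $Z_l=T_l$ otherwise. Given $\mathbf Z$, the starred coordinates are uniform on a cube and the others are fixed.

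For any square integrable function $U$ of $T_l$,

$$E\operatorname{var}(U\mid Z_l)=\kappa^{-1}\operatorname{var}_{\rm unif}(U)\ge\kappa^{-2}\operatorname{var}(U).$$

So the positive self-adjoint operator $U\mapsto E\{E(U\mid Z_l)\mid T_l\}$ fixes constants and has norm at most $1-\kappa^{-2}$ on their orthogonal complement. The tensor product of these operators has the same properties; this is the tensorization of maximal correlation (Witsenhausen 1975). Thus $E\operatorname{var}(U\mid\mathbf Z)\ge\kappa^{-2}\operatorname{var}(U)$ for functions of $\mathbf T$.

Let $\mathbf T'$ be a conditionally independent copy of $\mathbf T$ given $\mathbf Z$, and let $\mathbf T''$ be an independent copy. Apply the last inequality to $1\{U>z\}$ and integrate over $z$ to get

$$E|U-EU|\le E|U(\mathbf T)-U(\mathbf T'')|\le\kappa^2E|U(\mathbf T)-U(\mathbf T')|.$$

Take $U=\partial_sg(s,\mathbf T)$ and apply (A.2) given $\mathbf Z$. With $b(s)=\operatorname{sd}\{g(s,\mathbf T)\}$, the Cauchy–Schwarz inequality gives

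$$E|\partial_sg(s,\mathbf T)-\bar g'(s)|\le24\kappa^2\{b(s)\bar g''(s)\}^{1/2}.$$

Also $\int_0^1b(s)\,ds\le\kappa^{1/2}b$. Approximate $g-\bar g$ by its value at $x_j=1/2$, and $\bar g$ by its tangent there. Then

$$\Delta_j^L\le24\kappa^3\int_0^1\bar s\,\{b(s)\bar g''(s)\}^{1/2}ds+\kappa\Gamma/2\le C(b\Gamma)^{1/2}\le C(b\Delta_j^V)^{1/2}.$$

This completes the proof. ∎

### Appendix 3. Proof of Theorem 2

**Step 1: Population scores.** We identify linear functionals $\theta_j,\vartheta_j$ of $g$ with three properties.

(i) $\theta_j=0$ if $\Delta_j^V=0$, and (A.5) holds for convex $g$.

(ii) $|\vartheta_j|\le CE|g|$; $\vartheta_j$ vanishes on functions of $\mathbf x_{-j}$; and $|\vartheta_j|\ge c\Delta_j^O$ when $g=\beta x_j$.

(iii) With probability at least $1-\alpha/2$, the means of $\xi_j,\eta_j$ given the reserved half are within $CB\rho^{1/2}$ of $\theta_j,\vartheta_j$ for every $j$.

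Under (D1) and (D2), take $\theta_j=E\xi_j$ and $\vartheta_j=E\eta_j$. Only the last claim in (ii) needs comment. Under (D1) it holds because the mean range of three copies of $X_j$ is at least $E|X_j-EX_j|$. Under (D2) it follows from Lemma A.2.

Under (D3), fix $j$. Let $\mathbf T\sim\mathrm N(0,I_{d-1})$ be an affine standardization of $\mathbf X_{-j}$. Write $X_j=E(X_j\mid\mathbf T)+\sigma R$, where $R$ is standard normal and independent of $\mathbf T$. Then

$$\hat z_j=\lambda(R-b_0-\mathbf b^{\mathrm T}\mathbf T).$$

Here $(b_0,\mathbf b)$ are the least squares coefficients of $R$ on $(1,\mathbf T)$ in the $n_1=\lfloor n/2\rfloor$ reserved observations, and $\lambda^{-2}\sim\chi^2_{n_1-d}/(n_1-d)$.

The rows $(1,\mathbf T)$ are isotropic and sub-Gaussian. For $d\le cn$, their matrix has least singular value at least $n_1^{1/2}/2$, except with probability exponentially small in $n$ (Vershynin 2012, theorem 5.39). Given such a matrix, $(b_0,\mathbf b)$ is centered Gaussian with covariance at most $4I/n_1$. Gaussian and chi-squared tail bounds now give, with probability at least $1-\alpha/(4d)$,

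$$\tfrac12\le\lambda\le2,\qquad |b_0|\le C\rho^{1/2},\qquad \|\mathbf b\|^2\le C(d+\ell)/n\le1. \tag{A.7}$$

Let $H(z)$ be $-e^{-z^2/2}$ or $\sin z$. Both are 1-Lipschitz. The conditional mean of the corresponding score is $\operatorname{cov}\{g,H(\hat z_j)\}$. On (A.7), we modify this covariance in three steps, each costing at most $CB\rho^{1/2}$.

First, set $b_0$ to zero.

Second, note that by rotation invariance $\boldsymbol\omega=\mathbf b/\|\mathbf b\|$ is uniform on the sphere given $(\lambda,b_0,\|\mathbf b\|)$. The covariance is $2B\|\mathbf b\|$-Lipschitz in $\boldsymbol\omega$. A 1-Lipschitz function on this sphere deviates from its mean by more than $z$ with probability at most $2e^{-cdz^2}$ (Ledoux 2001). So, except with probability $\alpha/(4d)$, averaging over $\boldsymbol\omega$ changes both covariances by at most

$$CB\|\mathbf b\|\min\{1,(\ell/d)^{1/2}\}\le CB\rho^{1/2}.$$

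Third, the average involves $\boldsymbol\omega^{\mathrm T}\mathbf T$, which given $\mathbf T$ has the law of $\omega_1\|\mathbf T\|$. Replace $\|\mathbf T\|$ by an independent copy, so that this product becomes an independent standard normal variable $Z$. Since $\operatorname{var}\|\mathbf T\|\le1$ and $E\omega_1^2=1/(d-1)$, the cost is at most $CB\|\mathbf b\|d^{-1/2}\le CB\rho^{1/2}$.

We are left with $\operatorname{cov}[g,E_ZH\{\lambda(R-\|\mathbf b\|Z)\}]$. Evaluating the Gaussian integrals and taking a union bound over $j$ proves (iii) with

$$\theta_j=E\{g\,\Psi(R)\},\qquad \Psi(r)=A\{(1+2a)^{-1/2}-e^{-ar^2}\},\qquad \vartheta_j=e^{-\lambda^2\|\mathbf b\|^2/2}E\{g\sin(\lambda R)\},$$

for some $A\in[5^{-1/2},1]$ and $a\in[1/10,2]$. Property (ii) follows from $E\{R\sin(\lambda R)\}=\lambda e^{-\lambda^2/2}$.

For (i), observe that $\Psi$ is bounded, even, centered, and strictly increasing in $|r|$. Hence $\Psi(R)$ is orthogonal to $1$ and $R$. The kernel $K_\Psi(s)=E\{(R-s)_+\Psi(R)\}$ is even and decreases strictly to zero on $(0,\infty)$, so it is positive.

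Let $W$ be as in Lemma A.2 for the standard normal law. Since $\Psi(r)\ge c$ for $|r|\ge4$, we have $K_\Psi(s)\ge cW(s)$ for $|s|\ge4$. The same bound holds for $|s|\le4$ by continuity and compactness in $(s,A,a)$. Applying (A.4) given $\mathbf T$, with $\Psi$ and $K_\Psi$ in place of $\psi$ and $K$, proves (A.5) for regular $g$. The approximation in Appendix 2 extends it to all convex $g$.

**Step 2: Estimation.** This is the usual median-of-means argument. Given the reserved half, scores from different triples are independent and have second moments at most $CB^2$. By Chebyshev's inequality, each block mean is within $CB\rho^{1/2}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, a median violates this bound with probability at most $e^{-\ell}=\alpha/(4d)$. Therefore, if $C_1$ is large enough, with probability at least $1-\alpha$,

$$\max_j|\hat\theta_j-\theta_j|\le\tau,\qquad \max_j|\hat\vartheta_j-\vartheta_j|\le\tau.$$

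**Step 3: Selection.** On this event, part (a) follows from (i) and (ii). If $j\notin\hat I_N$, then $|\theta_j|\le2\tau$. By (i) and Theorem 1,

$$\Delta_j^L\le C(B\tau)^{1/2}\le CB\rho^{1/4}.$$

Approximating $g$ by $\beta x_j+f(\mathbf x_{-j})$ and using (ii) gives $\Delta_j^O\le C(|\vartheta_j|+\Delta_j^L)$. For $j\in\hat I_O$ we have $|\vartheta_j|\le2\tau$. The rest of (b), and (c), follow. ∎

### Appendix 4. Proofs of Theorems 3 and 4

We use many small caps of the cube, so that each cap is visited at most once with high probability. Related random constructions appear in Talagrand (1996) and Nazarov (2003).

**Construction.** Let $m$ be the least integer with $m!\ge n^3$, and put $\varpi=1/m!$ and $q=m^3$. For large $n$, $q\le(\log n)^3/2\le d/2$. Let $\mathbf t$ denote the first $q$ covariates, divided into $m$ groups of size $m^2$. For a set $S$ containing one index from each group, define

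$$a_S(\mathbf t)=m\Bigl(1-\sum_{i\in S}t_i\Bigr).$$

Integration over a simplex gives, for large $m$,

$$P(a_S>0)=\varpi,\qquad P(a_S\ge3)=(1-3/m)^m\varpi\ge\varpi/25,\qquad E(a_S)_+^2\le2\varpi.$$

Suppose $|S\cap S'|=r$. Deleting the shared coordinates from $a_{S'}$ increases it and makes it independent of $a_S$. Hence

$$P(a_S>0,a_{S'}>0)\le\frac{\varpi}{(m-r)!}\le\varpi^2m^r,$$

$$E\{(a_S)_+(a_{S'})_+\}\le\frac{m}{(m+1)!}\,\frac{m}{(m-r+1)!}\le\varpi^2m^r.$$

For independent uniformly chosen $S$ and $S'$, the overlap $r$ is binomial$(m,m^{-2})$. Thus $Em^r\le e$.

Let $N=\lfloor m!/200\rfloor$. By averaging, we can fix $N$ such sets, with functions $a_1,\ldots,a_N$, for which

$$\sum_{k\ne k'}\bigl[P(a_k>0,a_{k'}>0)+E\{(a_k)_+(a_{k'})_+\}\bigr]\le2e(N\varpi)^2.$$

Call $\{a_k>0\}$ the $k$th cap. Let $Q(\mathbf t)$ count the caps containing $\mathbf t$, and put $A_k=\{a_k\ge3,\ Q=1\}$. The $A_k$ are disjoint, and for large $n$,

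$$P(Q=0)\ge0.99,\qquad EQ^2\le\tfrac1{100},\qquad E\Bigl\{\sum_k(a_k)_+\Bigr\}^2\le\tfrac1{50},\qquad \sum_kP(A_k)\ge c_0, \tag{A.8}$$

where $c_0=6\times10^{-5}$.

Say that a *collision* occurs if some cap contains two sample points. Under the uniform design this has probability at most $n^2N\varpi^2\le1/n$.

Finally, let $\phi$ be the convex function that vanishes on $(-\infty,1]$ and has derivative $\min\{(z-1)_+,1\}$. Note that $\phi(z+1)\le z_+$.

**Proof of Theorem 3.** Put $\delta=(\log d/n)^{1/4}$, so that $q\delta^2\le1$. For $j>q$ and $\boldsymbol\sigma\in\{-1,1\}^N$, define

$$g_{j,\boldsymbol\sigma}(\mathbf x)=\sum_k\phi\{a_k(\mathbf t)+\delta\sigma_kx_j\}+\frac\delta2\sum_{i\le q}t_i^2.$$

This function is convex, and its variance is below $1/2$ by (A.8). For $i\le q$, the quadratic term gives $\theta_i\ge c\delta$, because the other convex terms contribute nonnegatively. Thus $\Delta_i^L\ge c\delta$ by (A.5).

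As a function of $x_j$, it is affine with slope $0$ on $\{Q=0\}$ and slope $\delta\sigma_k$ on $A_k$. Therefore

$$\Delta_j^L\ge\frac14\inf_\beta\Bigl\{P(Q=0)|\beta|+\sum_kP(A_k)|\delta\sigma_k-\beta|\Bigr\}\ge\frac{c_0\delta}4. \tag{A.9}$$

All remaining covariates are null. So $g_{j,\boldsymbol\sigma}$ belongs to class (a), and its structure determines $j$.

Give the signs independent uniform priors. Let $P_j$ be the resulting law of one observation. In the absence of a collision, different responses involve disjoint sets of signs. The law of the sample is therefore within $1/n$ of $P_j^n$ in total variation. Let $P_0$ be the law obtained by deleting the terms $\delta\sigma_kx_j$.

We need a bound on Kullback–Leibler divergence. Let $Z$ be standard normal, $V=\sum_k\sigma_kb_k$, and $v=\sum_kb_k^2$. For any constant $\mu$,

$$\mathrm{KL}(\mu+V+Z\,\|\,Z)=\mu^2/2+\mathrm{KL}(V+Z\,\|\,Z)\le\mu^2/2+v^2. \tag{A.10}$$

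For $v\ge1/2$, this follows from convexity of the divergence, which bounds its second term by $v/2$. For $v<1/2$, let $V'$ be an independent copy of $V$. Bounding the divergence by the logarithm of the second moment of the likelihood ratio, and using $Ee^{zV}\le e^{vz^2/2}$ twice, gives

$$\mathrm{KL}(V+Z\,\|\,Z)\le\log Ee^{VV'}\le\log Ee^{\sqrt v\,ZV'}\le-\tfrac12\log(1-v^2)\le v^2.$$

Given $\mathbf X$, the difference between the regression functions under $P_j$ and $P_0$, divided by the error standard deviation, has the form $\mu+V$. Since $\phi'$ is bounded by one and 1-Lipschitz, $|\mu|\le\delta^2Q/\sqrt2$ and $v\le2\delta^2Q$. By (A.8) and (A.10),

$$\mathrm{KL}(P_j^n\,\|\,P_0^n)\le5n\delta^4EQ^2\le(\log d)/20.$$

Fano's inequality (see Tsybakov 2009) bounds the average probability of misidentifying $j$ from below by

$$1-\frac{(\log d)/20+\log2}{\log(d/2)}-\frac1n.$$

This exceeds $1/2$ for large $n$, which proves (a).

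For (b), take $g_j=\delta^2(x_j-1/2)$ for $j=1,\ldots,d$. Then $\Delta_j^O=\delta^2/4$. The divergence of the sample law from that under $g=0$ is $(\log d)/12$, and Fano's inequality applies again. ∎

**Proof of Theorem 4.** (a) Take the convex functions

$$g_{\boldsymbol\sigma}=\sum_k(1+\sigma_k)\phi(a_k),$$

with uniform random signs. A given cap is unvisited with probability at least $1-n\varpi$, and its sign then remains uniform given the data. The two possible values of $g_{\boldsymbol\sigma}$ on $A_k$ differ by at least $3$. The Bayes $L_1$ risk is therefore at least $\frac32(1-n\varpi)c_0$.

(b) Let the $\omega_k$ be independent and uniform on $[0,2\pi]$. Compare

$$\sum_k\phi(a_k)\cos\omega_k\qquad\text{with}\qquad\sum_k\phi(a_k)\cos(\omega_k+2\pi x_d).$$

The first function has $\Delta_d^O=0$. The second has $\Delta_d^L\ge c$, because on each $A_k$ it is a full sinusoid in $x_d$ with amplitude at least $3/2$. The two mixture laws agree in the absence of a collision.

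(c) Let $a_*=\max_ka_k$, attained at the index $k(\mathbf t)$. With $0/0=0$, define

$$\zeta(\mathbf x)=\frac{\phi(a_*-x_d)}{2\phi(a_*)}\in[0,1/2],\qquad \tilde p_{\boldsymbol\sigma}=1+\sigma_{k(\mathbf t)}\zeta,\qquad Z_{\boldsymbol\sigma}=\int\tilde p_{\boldsymbol\sigma}.$$

Under the null, use $g_{\boldsymbol\sigma}$ from (a), errors with the $\mathrm N(0,1/2)$ density $\varphi$, and the design density $\tilde p_{\boldsymbol\sigma}/Z_{\boldsymbol\sigma}$. This density lies between $1/3$ and $3$. Under the alternative, let one observation have density

$$h(\mathbf x,y)=E_{\boldsymbol\sigma}\bigl[\tilde p_{\boldsymbol\sigma}(\mathbf x)\,\varphi\{y-g_{\boldsymbol\sigma}(\mathbf x)\}\bigr].$$

Under $h$ the design is uniform and the regression function is

$$\sum_k\phi(a_k)+\tfrac12\phi(a_*-x_d).$$

This function is convex. Its slope in $x_d$ is $0$ on $\{Q=0\}$ and $-1/2$ on each $A_k$, so $\Delta_d^L\ge c_0/8$ as in (A.9). By (A.8), $\operatorname{var}(Y)\le1$ under both hypotheses.

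We have $Z_{\boldsymbol\sigma}=1+\sum_k\sigma_kz_k$ with $0\le z_k\le\varpi/2$. Since $EZ_{\boldsymbol\sigma}^n\ge1$,

$$E(Z_{\boldsymbol\sigma}^n-1)^2\le\exp\Bigl(2n^2\sum_kz_k^2\Bigr)-1\le e^{2/n}-1.$$

Dropping the normalizing constants thus changes the null mixture density of the sample by $o(1)$ in $L_1$. In the absence of a collision, the resulting function factorizes and equals $\prod_ih(\mathbf x_i,y_i)$. That event has probability at least $1-1/n$ under the alternative. The total variation distance between the two hypotheses therefore tends to zero. ∎
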